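\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\red}{\operatorname{red}}

\title{\large A Polyhedral Comparison of Bisubmodular and Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask how much of the strength of the poly-bimatroid inequalities is available from ordinary polymatroid inequalities, once every ternary variable is written as a difference of two binary variables. We prove that, for every bisubmodular function, the polymatroid inequalities of a single submodular function close half of the gap between one suitably chosen poly-bimatroid inequality and the convex hull of the epigraph. One half is a sharp threshold: any larger constant fraction requires $2^{\Theta(n)}$ submodular functions in the worst case. Furthermore, we give a randomized polynomial-time construction that closes a fraction of order $1/\sqrt n$, with a small additive error, and show that this is optimal up to a factor $O(\sqrt{\log n})$. If the reference inequality is prescribed, the best guarantee for one function is $\Theta(1/n)$.
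\end{abstract}

\section{Introduction}
Bisubmodular functions \cite{CK,Qi} model decisions in which each item is given one of two types or is left out. We begin with a definition that is convenient for comparing them with submodular functions.

Let $N=\{1,\dots,n\}$ and $U=\{1,\dots,n,\bar1,\dots,\bar n\}$. We call the elements of $U$ \emph{literals}, and write $\bar{\bar u}=u$ and $\bar A=\{\bar u\mid u\in A\}$. A \emph{biset} is a set $X\subseteq U$ with $X\cap\bar X=\emptyset$, and it is \emph{full} if $|X|=n$. Let $\red(A)=A\setminus\bar A$ and $X\sqcup Y=\red(X\cup Y)$. A function $f$ on the bisets is \emph{bisubmodular} if
\[
f(X)+f(Y)\ge f(X\cap Y)+f(X\sqcup Y)\qquad\text{for all bisets }X,Y.
\]
We always normalize $f(\emptyset)=0$. By a theorem of Ando, Fujishige and Naitoh \cite{AFN}, bisubmodularity is equivalent to the following pair of conditions.
\begin{enumerate}
\item[(A1)] The function $f$ is submodular on the subsets of each full biset.
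\item[(A2)] If $i,\bar i\notin X$, then $f(X\cup\{i\})+f(X\cup\{\bar i\})\ge2f(X)$.
\end{enumerate}

Let $\mathcal Q_f$ be the convex hull of the epigraph of $f$, with bisets encoded by vectors $x\in\{0,\pm1\}^n$. Yu and K\"u\c{c}\"ukyavuz \cite{YK} describe $\mathcal Q_f$ by the variable bounds and the \emph{poly-bimatroid inequalities}, which generalize the polymatroid inequalities of a submodular function \cite{AN,Ed}. To impose cardinality constraints, they substitute
\begin{equation}\label{eq:sub}
x_i=y_i-y_{\bar i},\qquad y_i+y_{\bar i}\le1\quad(i\in N),\qquad y\in\{0,1\}^U.
\end{equation}
The model is now binary, so one could also use the polymatroid inequalities of any submodular function on $2^U$ that does not exceed $f$ on the bisets. How much of the strength of the poly-bimatroid inequalities can be obtained in this way?

It is known that the two classes of functions differ. Singh, Guillory and Bilmes \cite{SGB} show that a non-negative or monotone bisubmodular function need not have a submodular extension with the same property. Kolmogorov \cite{Ko} gives a pseudo-Boolean function with a tight bisubmodular relaxation and no tight submodular one. There are also delta-matroids without an enveloping matroid \cite{Bo,EFLS}. These results concern exact representation, and they do not say how large the loss can be. Approximation factors between several subclasses of submodular functions are determined by Devanur et al.\ \cite{DDSSS}.

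We measure strength, as is usual for cutting planes, by the fraction of a gap that is closed. The gap is the one between a single poly-bimatroid inequality, which we call the \emph{anchor}, and $\mathcal Q_f$. Our main result is that every bisubmodular function has an anchor above which \emph{one} submodular function closes half of the gap at every point. No sign or monotonicity assumption is needed. Closing any larger constant fraction can require exponentially many functions. We also determine the price of constructing the function efficiently, and the price of not being allowed to choose the anchor. The worst-case guarantees are as follows.
\begin{center}
\begin{tabular}{l|l|c|c}
\hline
submodular functions used & anchor & achievable & upper bound\\
\hline
one, or any number up to $2^{o(n)}$ & chosen & $1/2$ & $1/2+o(1)$\\
one, in polynomial time (with additive error) & chosen & $1/(16\sqrt n)$ & $O(\sqrt{\log n/n})$\\
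one & prescribed & $1/n$ & $2/(n-1)$\\
\hline
\end{tabular}
\end{center}

The paper is organized as follows. Section \ref{sect:prelim} collects the facts that we use. Section \ref{sect:half} establishes the threshold at one half. Section \ref{sect:alg} gives the polynomial-time construction and the oracle lower bound. Section \ref{sect:anchor} treats prescribed anchors. Section \ref{sect:app} returns to the sensor placement model of \cite{YK}, and Section \ref{sect:concl} lists some open questions.

\section{Preliminaries}\label{sect:prelim}
For $\rho\in\R^U$ and $A\subseteq U$, let $\rho(A)=\sum_{u\in A}\rho_u$. We also regard each $\pi\in\R^n$ as a vector in $\R^U$ by setting $\pi_{\bar i}=-\pi_i$, so that $\pi(A)=\pi(\red(A))$. For $y\in\R^U$, define $x(y)\in\R^n$ by $x(y)_i=y_i-y_{\bar i}$. We write $\mathbf 1_A\in\{0,1\}^U$ for the incidence vector of $A$, and $x_A=x(\mathbf 1_A)$. Subtracting a function $X\mapsto\pi(X)$ with $\pi\in\R^n$ preserves bisubmodularity.

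The poly-bimatroid inequalities are $z\ge\pi^\top x$, where $\pi$ ranges over the polytope
\[
\mathcal P_f=\{\pi\in\R^n\mid\pi(X)\le f(X)\text{ for all bisets }X\}.
\]
Let $\hat f(x)=\max\{\pi^\top x\mid\pi\in\mathcal P_f\}$. The next proposition summarizes the signed greedy algorithm and its consequences.

\begin{proposition}[\cite{AF,Qi,YK}]\label{prop:greedy}
Let $f$ be bisubmodular. For every $x\in\R^n$,
\begin{equation}\label{eq:level}
\hat f(x)=\int_0^\infty f(\{u\in U\mid x_u>t\})\,dt.
\end{equation}
In particular, $\hat f(x_A)=f(\red(A))$. Every extreme point $\pi$ of $\mathcal P_f$ satisfies $\pi(Y)=f(Y)$ for some full biset $Y$. Moreover, $\mathcal Q_f=\{(x,z)\mid x\in[-1,1]^n,\ z\ge\hat f(x)\}$, and separation over $\mathcal Q_f$ takes polynomial time.
\end{proposition}

Now let $F:2^U\to\R$ be submodular with $F(\emptyset)=0$. Its \emph{polymatroid inequalities} are $z\ge\rho^\top y$, where $\rho$ ranges over $P_F=\{\rho\in\R^U\mid\rho(A)\le F(A)\text{ for all }A\subseteq U\}$. For $y\ge0$, let $\hat F(y)=\max\{\rho^\top y\mid\rho\in P_F\}$. This function is positively homogeneous and subadditive, and $\hat F(\mathbf 1_A)=F(A)$ \cite{Ed}. We write $F(B\mid A)=F(A\cup B)-F(A)$ and $t^+=\max\{t,0\}$.

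We use two probabilistic estimates. The first is Hoeffding's inequality \cite{Ho}: a sum of $r$ independent random variables, each confined to an interval of length $K$, exceeds its mean by $t\ge 0$ or more with probability at most $\exp(-2t^2/(rK^2))$. The second is Khintchine's inequality: $\E|b^\top s|\ge\|b\|_2/\sqrt3$ for a uniformly random sign vector $s$.

\section{Submodular Minorants and the Threshold at One Half}\label{sect:half}
In this section, we make our question precise and prove the main result.

\begin{definition}
A \emph{minorant} of $f$ is a submodular function $F:2^U\to\R$ with $F(\emptyset)=0$ and $F(X)\le f(X)$ for all bisets $X$. Let $a\in\R^n$ and $\theta\in[0,1]$. A finite family $\mathcal F$ of minorants \emph{closes a fraction $\theta$ of the gap above the anchor $a$} if
\begin{equation}\label{eq:close}
\max_{F\in\mathcal F}\hat F(y)\ \ge\ \theta\hat f(x(y))+(1-\theta)\,a^\top x(y)\qquad\text{for all }y\ge0.
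\end{equation}
\end{definition}

The minorants are exactly the normalized submodular functions whose polymatroid inequalities are valid for the epigraph of $f$ under \eqref{eq:sub}. By homogeneity, it makes no difference whether \eqref{eq:close} is required for all $y\ge0$ or only on the continuous relaxation of \eqref{eq:sub}. Under any side constraints, \eqref{eq:close} implies that $\mathcal F$ recovers at least a fraction $\theta$ of the difference between the linear programming bounds given by the anchor and by $\mathcal Q_f$.

\begin{proposition}\label{prop:single}
A single minorant $F$ closes a fraction $\theta$ of the gap above $a$ if and only if
\begin{equation}\label{eq:single}
F(A)\ge\theta f(\red(A))+(1-\theta)\,a(A)\qquad\text{for all }A\subseteq U.
\end{equation}
If this holds with $\theta<1$, then $a\in\mathcal P_f$.
\end{proposition}
\begin{proof}
Condition \eqref{eq:single} is \eqref{eq:close} at $y=\mathbf 1_A$. Conversely, \eqref{eq:single} gives $\theta\pi+(1-\theta)a\in P_F$ for all $\pi\in\mathcal P_f$, which implies \eqref{eq:close}. For the last claim, combine \eqref{eq:single} with $F(X)\le f(X)$ for a biset $X$.
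\end{proof}

For bisets $X$ and $Y$, let $X\circ Y=X\cup(Y\setminus\bar X)$ be the result of overwriting $Y$ with $X$. The next lemma is the calculation behind Kolmogorov's proof of persistency \cite{Ko}, with the intersection terms retained.

\begin{lemma}\label{lem:over}
If $h$ is bisubmodular, then for all bisets $X,Y$,
\[
h(X\cap Y)+h(X\setminus\bar Y)\le2h(X)+h(Y)-h(X\circ Y).
\]
\end{lemma}
\begin{proof}
Let $Z=X\sqcup Y$. Then $X\cap Z=X\setminus\bar Y$ and $X\sqcup Z=X\circ Y$. Add the bisubmodular inequalities for the pairs $(X,Y)$ and $(X,Z)$.
\end{proof}

\begin{theorem}\label{thm:half}
Every bisubmodular function $f$ has an anchor $a\in\mathcal P_f$ and a minorant $F$ that closes half of the gap above $a$. Equivalently,
\[
\tfrac12(\mathcal P_f+a)\ \subseteq\ \{\pi\in\R^n\mid(\pi,-\pi)\in P_F\}\ \subseteq\ \mathcal P_f .
\]
More generally, $\frac12(\rho+a)\in P_F$ for every $\rho\in\R^U$ such that $\rho(X)\le f(X)$ for all bisets $X$.
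\end{theorem}
\begin{proof}
Among all random full bisets $Y$ with $\E x_Y=0$, choose one that minimizes $\E f(Y)$. This is a feasible linear program in the probabilities. Let $a\in\R^n$ be optimal multipliers of the equations $\E x_Y=0$, and let $h(X)=f(X)-a(X)$. By complementary slackness, $Y$ minimizes $h$ over the full bisets with probability one. Define
\[
F(A)=a(A)+\E\,h(A\cap Y).
\]
By (A1), $F$ is submodular, and $F(\emptyset)=0$.

Let $X$ be a biset. Since $Y$ is full, $X\setminus\bar Y=X\cap Y$. Also $X\circ Y$ is full, so $h(X\circ Y)\ge h(Y)$. Lemma \ref{lem:over} now gives $h(X\cap Y)\le h(X)$. Hence $F(X)\le f(X)$, and $F$ is a minorant.

Each literal belongs to $Y$ with probability $1/2$. Therefore, for $\rho$ as in the statement,
\[
F(A)\ge a(A)+\E\,(\rho-a)(A\cap Y)=\tfrac12(\rho+a)(A).
\]
Choosing $\rho\in\mathcal P_f$ with $\rho(A)=f(\red(A))$ gives \eqref{eq:single} with $\theta=1/2$, and Proposition \ref{prop:single} applies.
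\end{proof}

A basic solution of the linear program is supported on at most $n+1$ bisets. Once it is known, evaluating $F$ takes $n+1$ evaluations of $f$. If $f(\bar X)=f(X)$ for all $X$, then the proof works with $a=0$ and the uniform distribution on $\{Y^*,\overline{Y^*}\}$, where $Y^*$ is a cheapest full biset.

Next we observe that exponentially many minorants close the entire gap.

\begin{proposition}\label{prop:all}
Every bisubmodular function has a family of at most $2^n$ minorants satisfying \eqref{eq:close} with $\theta=1$.
\end{proposition}
\begin{proof}
For each full biset $Y$, let $F_Y(A)=f(A\cap Y)+f(Y\setminus\bar A)-f(Y)$. This function is submodular by (A1). It is a minorant because $X\sqcup Y=Y\setminus\bar X$ for every biset $X$. Given an extreme point $\pi$ of $\mathcal P_f$, choose a full $Y$ with $\pi(Y)=f(Y)$. Then $F_Y(A)\ge\pi(A\cap Y)-\pi(Y\cap\bar A)=\pi(A)$, so $\pi\in P_{F_Y}$.
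\end{proof}

To show that exponentially many are needed beyond one half, we lower the function $|X|$ near a family of bisets with limited overlaps. Planting low values on such a family is a device used for submodular functions by Balcan and Harvey \cite{BH}. Here the family is arranged along a tree.

\begin{lemma}\label{lem:tree}
Let $L\ge4$ be a power of two. There are a bisubmodular function $g$, on a ground set depending on $L$, and a random vector $y\ge0$ with finitely many values, such that:
\begin{enumerate}
\item[(i)] $\hat g(x(y))=1$ always, and $x(y)$ has the same distribution as $-x(y)$;
\item[(ii)] every minorant $F$ of $g$ satisfies $\hat F(y)\le2$ always, and $\E\hat F(y)\le\frac12+\frac4L$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The function.} Take a complete $L$-ary tree with levels $0,\dots,L-1$. It has $d=L^{L-1}$ leaves. Since $d$ is a power of two, we can assign pairwise orthogonal vectors in $\{\pm1\}^d$ to the leaves. Give each node $v$ its own block $N_v$ of $d$ coordinates.

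A \emph{word} $w$ consists of a leaf and a sign. Write $v\in w$ if $v$ lies on the path from the root to that leaf. For $v\in w$, let $H_w^v$ be the biset on $N_v$ whose ternary vector is the vector of the leaf times the sign. If $w\ne w'$ both pass through $v$, then $|H_w^v\cap H_{w'}^v|\le d/2$. Define
\[
\psi_w(X)=\Big(\sum_{v\in w}\big(|X\cap H_w^v|-\tfrac{3d}4\big)^+-\tfrac d4\Big)^+,\qquad g(X)=|X|-2\sum_w\psi_w(X).
\]
A non-decreasing convex function of a non-decreasing supermodular function is again non-decreasing and supermodular. So each $\psi_w$ is supermodular, and (A1) holds.

For (A2), let $i\in N_v$ and $i,\bar i\notin X$. Adding $u\in\{i,\bar i\}$ raises $\psi_w$ by at most one. Since $3d/4$ is an integer, it raises $\psi_w$ only if $v\in w$, $u\in H_w^v$ and $|X\cap H_w^v|\ge3d/4$. If two words satisfied the last inequality, then $X$ would have at least $3d/2-d/2=d$ literals on $N_v$, which contradicts $i,\bar i\notin X$. Thus at most one pair $(w,u)$ contributes, and the two marginal values of $g$ sum to at least $2-2=0$. Hence $g$ is bisubmodular.

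We record two consequences of the definition. The biset $X_w=\bigcup_{v\in w}H_w^v$ satisfies
\begin{equation}\label{eq:cheap}
g(X_w)\le Ld-2(L-1)d/4=(L+1)d/2.
\end{equation}
On the other hand, if a biset $R$ uses only blocks from one level, then $\psi_w(R)=0$ for every $w$, and so $g(R)=|R|$.

\emph{The random vector.} Choose a level $j$ uniformly. For each node $v$ at level $j$, independently choose a uniform word $w(v)$ through $v$. Let $R=\bigcup_vH^v_{w(v)}$, and let $U_j$ be the set of all literals on levels $0,\dots,j-1$. Then $|R|=dL^j$ and $|U_j|\le2|R|/(L-1)$. Put
\[
y=\mathbf 1_{U_j\cup R}/|R|.
\]
Since $x(y)=x_R/|R|$, property (i) holds.

Let $F$ be a minorant. Then $F(A)\le\sum_{u\in A}F(\{u\})\le|A|$ for all $A$, which gives $\hat F(y)\le2$. By submodularity,
\[
F(U_j\cup R)\le|U_j|+\sum_vF(H^v_{w(v)}\mid U_j).
\]
Let $w$ be a uniform word, and let $v_j$ be its node at level $j$. Given $j$, the last sum has mean $L^j\,\E F(H_w^{v_j}\mid U_j)$. Therefore
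\[
\E\hat F(y)\le\frac2{L-1}+\frac1{Ld}\,\E\sum_{j=0}^{L-1}F(H_w^{v_j}\mid U_j)\le\frac2{L-1}+\frac{\E F(X_w)}{Ld}.
\]
The second inequality uses submodularity and the fact that $U_j$ contains $H_w^{v_0},\dots,H_w^{v_{j-1}}$. By \eqref{eq:cheap}, the right-hand side is at most $\frac12+\frac1{2L}+\frac2{L-1}\le\frac12+\frac4L$.
\end{proof}

We can now show that the number of minorants needed jumps at one half.

\begin{theorem}\label{thm:jump}
For every $\theta\in(1/2,1]$ there is $\gamma>0$ with the following property. For all sufficiently large $n$, there is a bisubmodular function on $n$ coordinates for which every family of minorants that closes a fraction $\theta$ of the gap, above any anchor, has at least $2^{\gamma n}$ members.
\end{theorem}
\begin{proof}
Choose $L$ in Lemma \ref{lem:tree} so that $\delta=\theta-\frac12-\frac4L>0$, and let $n_0$ be the number of coordinates of $g$. Let $f$ be the sum of $r=\lfloor n/n_0\rfloor$ copies of $g$ on disjoint sets of coordinates. Let $y=y^1+\dots+y^r$, where the $y^k$ are independent copies of the random vector of the lemma, one on each set. By \eqref{eq:level} and (i), $\hat f(x(y))=r$. For any anchor $a$, we have $a^\top x(y)\ge0$ with probability at least $1/2$. Thus \eqref{eq:close} implies
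\begin{equation}\label{eq:often}
\Pr\Big[\max_{F\in\mathcal F}\hat F(y)\ge\theta r\Big]\ge\tfrac12 .
\end{equation}

Fix $F\in\mathcal F$. Its restriction to each copy is a minorant of $g$. Let $p>0$ be the smallest probability of a value of $y^1$, let $K=2/p$, and let $\xi_k=\max\{\hat F(y^k),-K\}\in[-K,2]$. If $\hat F(y^k)<-K$ with positive probability, then $\E\xi_k\le2-Kp=0$. Otherwise $\E\xi_k=\E\hat F(y^k)$. In both cases $\E\xi_k\le\theta-\delta$. Subadditivity gives $\hat F(y)\le\sum_k\xi_k$, so Hoeffding's inequality yields
\[
\Pr[\hat F(y)\ge\theta r]\le\exp\big(-2r\delta^2/(K+2)^2\big).
\]
Together with \eqref{eq:often}, this gives $|\mathcal F|\ge\frac12\exp(2r\delta^2/(K+2)^2)$. The numbers $n_0$, $\delta$ and $K$ depend only on $\theta$.
\end{proof}

\section{A Polynomial-Time Algorithm and an Oracle Lower Bound}\label{sect:alg}
The proof of Theorem \ref{thm:half} minimizes over full bisets, which is intractable in general. In this section, we study what can be constructed efficiently from a value oracle for $f$. Random sign vectors serve in the algorithm and a planted set serves in the lower bound, as they do in the work of Svitkina and Fleischer \cite{SF} on constrained submodular minimization.

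We allow a small additive error. A submodular function $F$ with $F(\emptyset)=0$ closes a fraction $\theta$ of the gap above $a$ \emph{with error $\eta$} if
\[
F(X)\le f(X)+\eta\quad\text{and}\quad F(A)\ge\theta f(\red(A))+(1-\theta)a(A)-\eta
\]
for all bisets $X$ and all $A\subseteq U$. Its polymatroid inequalities are then valid after a shift by $\eta$.

Algorithm \ref{alg:main} replaces the requirement that $Y$ be full by a linear one: $Y$ must be slightly correlated with a random sign vector.

\begin{algorithm}[ht]
\caption{Correlated Minorant}\label{alg:main}
\textbf{Input} a value oracle for $f$ and a sample size $T$; set $c=1/(4\sqrt n)$\;
Draw $T$ independent uniform vectors from $\{\pm1\}^n$. Let $\Sigma$ be the list of these vectors and their negatives, and let $\E$ denote the average over $s\in\Sigma$\;
Solve $\min\{\E z^s\mid(x^s,z^s)\in\mathcal Q_f\ (s\in\Sigma),\ \E x^s=0,\ \E s_ix^s_i=c\ (i\in N)\}$\;
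Let $a,\mu\in\R^n$ be optimal multipliers of the two groups of equations, and let $h=f-a$\;
Let $Y=\{u\in U\mid x^s_u>t\}$, where $s\in\Sigma$ and $t\in[0,1]$ are uniform and independent\;
\textbf{Output} the anchor $a$ and the function $F(A)=a(A)+\frac12\E\,h(A\cap Y)$.
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $f$ be rational and bisubmodular with $|f|\le M$, and let $0<\eta\le M$. For a suitable $T=O(n(M/\eta)^2\log(2M/\eta))$, the output of Algorithm \ref{alg:main} closes a fraction $1/(16\sqrt n)$ of the gap with error $\eta$, with probability at least $1-2^{-n}$. Constructing and evaluating $F$ take time polynomial in $n$, $M/\eta$ and the encoding length of the values of $f$.
\end{theorem}
\begin{proof}
The linear program is feasible, as $x^s=cs$ shows. We use only that $1/(4\sqrt n)\le c\le1/(2\sqrt{3n})$, so $c$ may be rounded up to a rational number. By Proposition \ref{prop:greedy}, the ellipsoid method finds optimal primal and dual solutions in polynomial time \cite{GLS}. The biset $Y$ takes at most $2T(n+1)$ values, and $F$ is submodular by (A1). Put $\delta=\eta/3$.

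\emph{Duality.} Write $\mu s$ for the coordinatewise product, and let
\[
\Phi(s)=\max\{(a+\mu s)(Z)-f(Z)\mid Z\text{ a biset}\}.
\]
By Lagrangian duality, $x^s$ maximizes $(a+\mu s)^\top x-\hat f(x)$ over $[-1,1]^n$. By \eqref{eq:level}, this maximum is $\Phi(s)$, and $Y$ attains it almost surely. The optimal value of the program is therefore $c\sum_i\mu_i-\E\Phi(s)$, and it is at least $-M$. Let $S=\sum_i\max\{|a_i|,|\mu_i|\}$. Since $\Sigma$ is closed under negation, $\E\Phi(s)\ge\E\|a+\mu s\|_1-M=S-M$. Hence $(1-c)S\le2M$, and so $\|a\|_1,\|\mu\|_1\le3M$.

\emph{Sampling.} For $I\subseteq N$, let $s'$ be obtained from $s$ by replacing its entries in $I$ with fresh uniform signs. We claim that, with probability at least $1-2^{-n}$ over $\Sigma$,
\begin{equation}\label{eq:resample}
\E\Phi(s')\le\E\Phi(s)+\delta
\end{equation}
for all $I$ and all $(a,\mu)$ with $\|a\|_1,\|\mu\|_1\le3M$. For fixed $I$, $a$ and $\mu$, the difference $\E\Phi(s')-\E\Phi(s)$ is an average of $T$ independent variables, one for each pair $\pm s$. They have mean zero and absolute value at most $6M$. The difference is also $2$-Lipschitz in $(a,\mu)$ for the $1$-norm. The range of $(a,\mu)$ has a $\delta/4$-net of size $(O(M/\delta))^{2n}$. The claim follows from Hoeffding's inequality with deviation $\delta/2$ and a union bound over $I$ and the net. From now on, assume \eqref{eq:resample}.

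\emph{Overwriting.} Fix a non-empty biset $X$, and let $I$ be the set of its coordinates. By the symmetry of the fresh signs, there is an event $\mathcal E$ of probability $1/2$, determined by them, such that $(\mu s')(X)\ge0$ on $\mathcal E$ and $(\mu s')(X)\le0$ off $\mathcal E$. Let $Y'=X\circ Y$ on $\mathcal E$, and $Y'=Y$ otherwise.

We compare $\E(\mu s')(Y')$ with $\E(\mu s)(Y)$. The coordinates outside $I$ contribute equally to both. Those in $I$ contribute $c\sum_{i\in I}\mu_i$ to the second. To the first they contribute zero off $\mathcal E$, because $Y$ is independent of the fresh signs and $\E x_Y=0$. On $\mathcal E$, by Khintchine's inequality, they contribute
\[
\tfrac12\E|(\mu s')(X)|\ge\frac1{2\sqrt{3n}}\sum_{i\in I}|\mu_i|\ge c\sum_{i\in I}\mu_i .
\]
Therefore $\E\Phi(s')\ge\E(\mu s)(Y)-\E h(Y')$, whereas $\E\Phi(s)=\E(\mu s)(Y)-\E h(Y)$. Since $\E h(Y')=\frac12\E h(X\circ Y)+\frac12\E h(Y)$, inequality \eqref{eq:resample} gives $\E h(X\circ Y)\ge\E h(Y)-2\delta$. By Lemma \ref{lem:over},
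\begin{equation}\label{eq:up}
\E h(X\cap Y)+\E h(X\setminus\bar Y)\le2h(X)+2\delta .
\end{equation}
This also holds for $X=\emptyset$.

\emph{The two bounds on $F$.} The equations of the linear program give $\Pr[u\in Y]=\Pr[\bar u\in Y]\in[c/2,1/2]$ for all $u$. So, for any $A\subseteq U$, the vector $\E x_{A\cap Y}$ has the sign pattern of $\red(A)$, and its non-zero entries have absolute values in $[c/2,1/2]$. Let $m=\min h\le0$. Convexity of $\hat h$ and \eqref{eq:level} give
\begin{equation}\label{eq:down}
\E h(A\cap Y)\ge\hat h(\E x_{A\cap Y})\ge\tfrac c2h(\red(A))+\tfrac{1-c}2m\ge\tfrac m2 .
\end{equation}
Applying \eqref{eq:up} to a minimizer of $h$ yields $m/2+m\le2m+2\delta$, that is, $m\ge-4\delta$. Now \eqref{eq:up} gives $F(X)\le f(X)+3\delta$, and \eqref{eq:down} gives $F(A)\ge a(A)+\frac c4h(\red(A))+\frac{1-c}4m$. Since $h(\red(A))\ge m$, the last bound remains true with $1/(4\sqrt n)$ in place of $c$. Thus $F(A)\ge a(A)+h(\red(A))/(16\sqrt n)-\delta$, as required.
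\end{proof}

The lower bound applies even to functions that are never written down. A \emph{$q$-query construction} is an algorithm that receives a random seed and a set $A\subseteq U$, evaluates $f$ at most $q$ times, and returns a number $F(A)$. The same seed is used for all $A$, and any preprocessing is counted in $q$. The construction \emph{succeeds} if the resulting $F$ closes a fraction $\theta$ of the gap, above some anchor, with error $1$.

\begin{theorem}\label{thm:oracle}
Suppose that a $q$-query construction succeeds with probability at least $1-1/n$ on every integer-valued bisubmodular $f$ with $0\le f\le n$. Then $\theta=O(\sqrt{\log(nq)/n})$.
\end{theorem}
\begin{proof}
Let $b=\lceil\sqrt{n\ln(nq)}\,\rceil$. We may assume $1\le b\le n/4$. Let $k=\lfloor n/(2b)\rfloor$, so that $n/4\le kb\le n/2$. Choose a uniformly random sequence of disjoint $b$-element sets $I_1,\dots,I_{2k}\subseteq N$. Let $S_j$ be the biset given by independent uniform signs on $I_j$. Let $U_j$ be the set of all literals on $I_1\cup\dots\cup I_j$, and let $S=S_1\cup\dots\cup S_k$. Consider
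\[
f_0(X)=|X|,\qquad f_1(X)=|X|-\big(2|X\cap S|-kb-4b\big)^+ .
\]
The subtracted term is supermodular. At each coordinate it responds to at most one literal, and by at most two. So both functions satisfy (A1) and (A2). They take integer values in $[0,n]$, and $f_1(S)\le4b$. Let $F$ and $F_1$ be the functions constructed from $f_0$ and $f_1$ with the same seed.

For $j\le k$, run the construction on $f_0$ with input $U_{j-1}$ or $U_{j-1}\cup S_j$. Its queries are independent of the signs of $S\setminus S_j$. A query $X$ distinguishes $f_0$ from $f_1$ only if $|X\cap(S\setminus S_j)|>kb/2+b$. By Hoeffding's inequality, this has probability at most $\exp(-4b^2/n)\le(nq)^{-4}$. These runs make at most $2kq\le nq$ queries in total. So, with probability at least $1-2/n$, the construction succeeds on $f_1$, and $F=F_1$ on all these inputs. In that event,
\[
D:=\sum_{j=1}^kF(S_j\mid U_{j-1})=\sum_{j=1}^kF_1(S_j\mid U_{j-1})\le F_1(S)\le4b+1 .
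\]
The construction succeeds on $f_0$ with probability at least $1/2$. Hence we can fix a seed for which it succeeds on $f_0$ and $\Pr[D>4b+1]\le4/n$. This fixes the submodular function $F$ and its anchor $a$. We always have $D\le\sum_{u\in S}F(\{u\})\le2kb\le n$, so $\E D\le4b+5$.

Let $d_j=\E F(S_j\mid U_{j-1})$. By submodularity and the exchangeability of the blocks, $d_j$ is non-increasing, so $kd_{k+1}\le\E D$. Since $U_j=U_{j-1}\cup S_j\cup\bar S_j$, we also have $\E F(U_k)\le2\sum_{j\le k}d_j=2\E D$. For $A=U_k\cup S_{k+1}\cup\dots\cup S_{2k}$, it follows that
\[
\E F(A)\le\E F(U_k)+kd_{k+1}\le12b+15 .
\]
But $f_0(\red(A))=kb$ and $\E a(A)=0$, so $\E F(A)\ge\theta kb-1$. Hence $\theta\le(48b+64)/n$.
\end{proof}

In particular, although a function that closes half of the gap always exists, constructing one that closes any constant fraction takes $2^{\Omega(n)}$ queries.

\section{Minorants for a Prescribed Anchor}\label{sect:anchor}
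The freedom to choose the anchor is essential in the previous two sections. Suppose now that $a\in\mathcal P_f$ is given. Replacing $f$ by $f-a$, we may assume that $a=0$ and $f\ge0$. We first prove a lemma about unions of bisets that may contradict one another.

\begin{lemma}\label{lem:cons}
Let $f\ge0$ be bisubmodular, let $X_1,\dots,X_k$ be bisets, and let $A=\bigcup_jX_j$. Then $f(\red(A))\le\sum_jf(X_j)$.
\end{lemma}
\begin{proof}
Let $R=\red(A)$, and let $\mathcal D$ be the family of bisets $Z$ with $R\subseteq Z\subseteq A$. It is closed under intersection. Since $\bar R\cap A=\emptyset$, we also have $Z\sqcup X\in\mathcal D$ whenever $Z\in\mathcal D$ and $X\subseteq A$ is a biset. Let $Y$ minimize $f$ over $\mathcal D$, and put $e(Z)=f(Z)-f(Y)$. Then $e\ge0$ on $\mathcal D$, so bisubmodularity gives $e(Z\cap Z')\le e(Z)+e(Z')$ on $\mathcal D$.

Every $u\in Y\setminus R$ has $\bar u\in X_j$ for some $j$, and then $u\notin Y\sqcup X_j$. Thus $R=Y\cap\bigcap_j(Y\sqcup X_j)$, and
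\[
f(R)-f(Y)\le\sum_je(Y\sqcup X_j)\le\sum_j\big(f(X_j)-f(Y\cap X_j)\big).
\]
Finally, the sets $Y\cap X_j$ cover $Y$. By (A1) and non-negativity, $f(Y)\le\sum_jf(Y\cap X_j)$. Adding the two inequalities completes the proof.
\end{proof}

The next construction adapts one of Devanur et al.\ \cite{DDSSS}, who use a constrained minimum for each ordered pair of elements and lose a quadratic factor. We use one for each literal, and let it depend on the set being evaluated.

\begin{theorem}\label{thm:anchor}
For every bisubmodular $f$ and every $a\in\mathcal P_f$, some minorant closes a fraction $1/n$ of the gap above $a$ and can be evaluated in polynomial time. For every $n\ge3$, there are $f$ and $a\in\mathcal P_f$ for which no minorant closes a fraction larger than $2/(n-1)$.
\end{theorem}
\begin{proof}
Assume $a=0$ and $f\ge0$. For $u\in U$, let
\[
G_u(A)=\min\{f(X)\mid X\text{ a biset},\ u\in X\subseteq A\}\quad\text{if }u\in A,
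\]
and let $G_u(A)=0$ otherwise. We check the submodular inequality for $A,B\subseteq U$. If $u\in A\cap B$ and $X,Z$ attain the two minima, then $X\cap Z$ is feasible for $A\cap B$, and $X\sqcup Z$ is feasible for $A\cup B$. If $u\in A\setminus B$, then the inequality reads $G_u(A)\ge G_u(A\cup B)$, which is clear. The other cases are symmetric or trivial.

Let $F=\frac1n\sum_uG_u$. For a biset $X$, we have $F(X)\le\frac{|X|}nf(X)\le f(X)$. For any $A$, the minimizers defining $G_u(A)$, $u\in A$, have union $A$. So Lemma \ref{lem:cons} gives $F(A)\ge\frac1nf(\red(A))$. The value $G_u(A)$ is the minimum of $f$ over the integer points of a box with integer bounds. By \eqref{eq:level}, it equals the minimum of $\hat f$ over that box, so it can be computed in polynomial time.

For the second claim, let $V=\{1,\dots,n-1\}$ and $X_i=\{i\}\cup\overline{V\setminus\{i\}}$ for $i\in V$. With $p=|X\cap V|$ and brackets denoting indicators, define
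\[
f(X)=p-\sum_{i\in V}[X_i\subseteq X]+(n-3)[n\in X]-(p-2)^+[\bar n\in X].
\]
A biset contains at most one $X_i$, and then $p=1$. Hence $f\ge0$. The subtracted terms are supermodular, so (A1) holds. Condition (A2) holds at coordinate $n$ because $(p-2)^+\le n-3$.

Now consider (A2) at $i\in V$. The term $p$ contributes one to the sum of the two marginal values. One unit can be lost in three ways. Adding $i$ may complete $X_i$, which needs $p=0$. Adding $\bar i$ may complete another $X_j$, which needs $p=1$. Adding $i$ may raise $(p-2)^+$, which needs $p\ge2$. These cases exclude one another, so (A2) holds.

Suppose that a minorant $F$ closes a fraction $\theta$ above $a=0$. Then $F\ge0$ by \eqref{eq:single}. Since $f(X_i)=0$ and $\bigcup_iX_i=V\cup\bar V$, we get $F(V\cup\bar V)=0$. The set $V$ is the intersection of $V\cup\bar V$ and $V\cup\{\bar n\}$. Therefore
\[
\theta(n-1)=\theta f(V)\le F(V)\le F(V\cup\bar V)+F(V\cup\{\bar n\})\le f(V\cup\{\bar n\})=2.\qedhere
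\]
\end{proof}

\section{An Application: Coupled Sensor Placement}\label{sect:app}
In the model of \cite{YK}, the literals $i$ and $\bar i$ stand for the temperature and the humidity at location $i$, and $f(X)$ is the empirical joint entropy of the readings in $X$. This model falls on the favorable side of our question, because the data contain both readings at every location.

Indeed, the joint entropy $F(A)$ is then defined for every $A\subseteq U$, and it is monotone and submodular \cite{Fu}. It agrees with $f$ on the bisets, and $F(A)\ge f(\red(A))$. By Proposition \ref{prop:single}, its polymatroid inequalities imply all poly-bimatroid inequalities. They can be strictly stronger. At a point $y\ne0$ with $y_i=y_{\bar i}$ for all $i$, we have $\hat f(x(y))=0$, whereas $\hat F(y)>0$ as long as no reading is constant. Theorem \ref{thm:jump} shows that this is a feature of the application and not of bisubmodular functions in general.

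\section{Concluding Remarks}\label{sect:concl}
In this paper, we compare the poly-bimatroid inequalities with the polymatroid inequalities of the binary formulation. Above a suitable anchor, one submodular function always closes half of the gap, and any larger constant fraction requires $2^{\Theta(n)}$ functions in the worst case. The guarantee drops to roughly $1/\sqrt n$ for efficient constructions, and to order $1/n$ for a prescribed anchor.

We have not removed the factor $\sqrt{\log n}$ between Theorems \ref{thm:alg} and \ref{thm:oracle}, or the factor of about two in Theorem \ref{thm:anchor}. Our impossibility results concern formulations in the variables $(y,z)$. They leave open whether $\mathcal Q_f$ is always a projection of a formulation with polynomially many variables, linear constraints and submodular epigraphs.

\end{document}
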